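# Statistical Analysis of Constant-Loss Sections in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-go theorem of Zhang, Zhu, Jing and Wang states that a quantum neural network (QNN) with a prescribed fidelity to an unknown $N$-qubit target is exponentially likely to sit at an approximate local minimum. Its proof uses only second moments, so one might expect it to hold for efficiently generated targets. We ask how much randomness it really needs, and prove that the amount is exponential. If the target is fixed, or is sampled with polynomially many random bits or gates, then local minima are exponentially *unlikely* at constant fidelity. This holds at inverse-polynomial precision and outside a small set of loss values, and the precision threshold is optimal up to a logarithm. We also determine when the Haar statistics return. For every target, the sections of a brickwork landscape with fidelity around $f$ become subspace designs at depth $2^Nf$, up to factors polynomial in $N$. This settles, at the level of output states, the depth question left open by those authors.

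## 1 Introduction

Most obstructions to training quantum neural networks (QNNs) are proved by averaging over an ensemble. Such an obstruction is most persuasive when the ensemble is cheap to produce. Barren plateaus [2] are the standard example: they require only a unitary 2-design, which small random circuits supply [3, 4].

Zhang, Zhu, Jing and Wang [1] found an obstruction that takes the current loss into account. They draw the target uniformly from the states having fidelity $f>2^{-N}$ with the output of an $M$-parameter QNN. The current point is then a local minimum up to precision $\epsilon$, except with probability $\mathcal O(2^{-N}M^2/\epsilon^2)$. Escaping therefore requires exponentially precise measurements.

That calculation also involves only second moments. However, the ensemble is a Haar prior *conditioned on the loss*, and a constant fidelity is a doubly exponentially rare event under this prior. It is not clear that a cheaper prior has a similar posterior.

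In this work we ask: **how random must the target be for the no-go theorem to hold?** Our contributions are as follows.

- We prove a converse to the no-go theorem. If the target is generated from $b$ random bits or gates, then on most constant-loss sections the proportion of local minima is exponentially small once $\epsilon\lesssim[(M+b)\log(M+b)]^{-1/2}$. The network only has to begin with a layer of $R_y$ gates.
- We show that at least $\Omega(2^Nf/N)$ trainable gates are needed before most sections with fidelity around $f$ form even subspace 1-designs. This holds for every target, including those the network prepares exactly.
- We show that brickwork depth $\mathcal O(2^Nf\log(2/f))$ suffices for subspace designs of any fixed order. Targets generated at this depth do obey the no-go theorem.

### 1.1 Related works

Subspace designs were introduced in [1], which asks what depth makes a constant-loss section into one and points to the polynomial depth of ordinary designs. Our upper bound on that depth uses the constant spectral gap of Baer and Haah [5].

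Exact local minima are counted for random-field models in [6, 7]. Warm-start guarantees [8, 9] bound the loss variance on small parameter patches. We instead bound conditional probabilities on entire level sets of a given network. One step expands a state by Hamming weight around a product state, an idea also used in product-state learning [10].

Sen and Hunter-Jones [11] and Hung [12] prove that output probabilities of random circuits approach the Porter–Thomas law in total variation. Smoothing by one invariant qubit and the use of Esseen's inequality both appear in [12]. We need relative error at a single value far in the tail, jointly with the rest of the state.

Random circuits conditioned on a large overlap also arise as peaked circuits [13]. A proof sketch in [14, Prop. 2.3] argues that designs remain designs on the orthogonal complement after conditioning on fidelity one. Theorem 5 shows that the analogous principle fails at intermediate fidelities. It does not address that endpoint.

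## 2 Quantum computing basics and notations

We write $d=2^N$, and $R_y(\theta)=e^{-i\theta Y/2}$, $R_z(\theta)=e^{-i\theta Z/2}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

A random state $\varrho=|\psi\rangle\langle\psi|$ is a *$t$-design with relative error $\delta$* if $\mathbb E\varrho^{\otimes t}$ lies between $(1-\delta)$ and $(1+\delta)$ times its Haar value in the semidefinite order. By partial trace, the same then holds at all lower orders.

### 2.1 Framework of quantum neural networks

A QNN is a circuit $\mathbf U(\boldsymbol\theta)=\prod_{\mu=1}^MU_\mu W_\mu$ with arbitrary fixed unitaries $W_\mu$. Each trainable gate $U_\mu$ is either a rotation $e^{-i\theta_\mu\Omega_\mu/2}$, with $\Omega_\mu$ Hermitian and $\Omega_\mu^2=I$, or a free two-qubit gate in $SU(4)$. Random parameters always means independent uniform angles and Haar gates. With $|\psi\rangle=\mathbf U(\boldsymbol\theta)|0\rangle^{\otimes N}$ and target $|\phi\rangle$, the fidelity and loss are
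$$F=|\langle\phi|\psi\rangle|^2,\qquad \mathcal L=1-F .$$

We use two conditions on the architecture.

- **(In)** The circuit begins with a trainable $R_y$ gate on each qubit.
- **(Out)** The circuit ends with a trainable $R_y$ gate followed by a trainable $R_z$ gate on one qubit.

The alternating-layered ansatz of [1] satisfies both. A *brickwork circuit of depth $D$* repeats $D$ times a layer of $SU(4)$ gates on the odd bonds of a chain, followed by such a layer on the even bonds. Appending the two gates of (Out) does not change the law of its output.

As in [1], $\operatorname{LocalMin}(\epsilon_1,\epsilon_2)$ is the event that $|\partial_\mu\mathcal L|\le\epsilon_1$ for all $\mu$ and the Hessian satisfies $H_{\mathcal L}\succ-\epsilon_2I$. Under (In), it is contained for every $\epsilon_2$ in $\operatorname{Flat}(\epsilon_1)$, where
$$\operatorname{Flat}(\epsilon)=\{|\partial_j\mathcal L|\le\epsilon\ \text{ for } j=1,\dots,N\}.$$

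## 3 Statistical characterization of constant-loss sections

Section 3.1 defines the ensemble and Section 3.2 gives the converse to the no-go theorem. Section 3.3 locates the depth of subspace designs, and Section 3.4 draws the consequences for learning.

### 3.1 Ensemble of a constant-loss section

Draw $|\phi\rangle$ from a prior, which may be a point mass, and draw $\boldsymbol\theta$ independently at random. The *section at fidelity $f$* is their conditional law given $F=f$. Statements about sections are understood for almost every $f$. For a fixed target, the section is the surface measure on a level set weighted by $1/\|\nabla\mathcal L\|$, so it favors flat points.

Let $\mathbb T_f(\psi)$ be the law of $\sqrt f|\psi\rangle+\sqrt{1-f}|\psi^\perp\rangle$, where $|\psi^\perp\rangle$ is Haar-random in the orthogonal complement of $|\psi\rangle$. This is the ensemble of [1], with $f=p^2$. It is also the law of a Haar target given $\boldsymbol\theta$ and $F=f$. For a network of rotations, [1, Theorem 2] therefore gives
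$$\Pr[\operatorname{LocalMin}(\epsilon,\epsilon)\mid F=f]\ \ge\ 1-\frac{CM^2}{d\epsilon^2}\qquad(\text{Haar prior},\ f>1/d).\tag{1}$$

Put $V(f)=\Pr[F\ge f]$, let $w$ be the density of $F$, and define
$$\lambda(h)=M\log(eM/h),\qquad 0<h\le1 .$$

**Lemma 1.** *Fix a target for which $F$ is not constant, with range $[F_{\min},F_{\max}]$.*

*(a) Both $\Pr[F\ge F_{\max}-h]$ and $\Pr[F\le F_{\min}+h]$ are at least $e^{-C\lambda(h)}$.*

*(b) The density $w$ exists, and $w\ge V(1-V)/(2\pi M)$ almost everywhere.*

The proof is in Appendix A.1. For comparison, the Haar prior has $V(f)=(1-f)^{d-1}$.

Classical equipartition suggests why this difference matters. The ratio $\beta=w/V$ acts as an inverse temperature, so each curved direction should carry a squared gradient of order $1/\beta$. The Haar prior has $\beta=(d-1)/(1-f)$, which matches the variance computed in [1]. For a fixed target, Lemma 1 bounds the integral of $\beta$ by roughly $M\log M$. The results below make this heuristic precise.

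### 3.2 Exponentially unlikely local minima

**Theorem 2.** *For each $f_0\in(0,1)$ there is a constant $K$ with the following property. Assume (In) and $N\ge8/f_0^2$, and let the prior be arbitrary. Let $f_1>f_0$ and $\Lambda\ge M$ satisfy $V(f_1)\ge e^{-\Lambda}$. Then for all $\epsilon>0$ and $\gamma\in(0,1]$,*
$$\Pr[\operatorname{Flat}(\epsilon)\mid F=f]\ \le\ \Big(\frac\Lambda\gamma\Big)^2\Big(\frac{K\epsilon^2\Lambda}{\gamma}\Big)^{N/4}\tag{2}$$
*for all $f\in[f_0,f_1]$ outside a set of Lebesgue measure at most $\gamma$.*

We sketch the proof here and give it in Appendix B.1. In the first-layer angles, the Hessian of $F$ equals $-(F/2)I$ plus a matrix of Frobenius norm at most $1/2$. Hence $F$ is strongly concave in most of these directions, and flat points fill an exponentially small part of any ball of a suitable radius $\rho$. Moving a distance $\rho$ from a flat point costs at most $\rho^2$ in fidelity. So flat points can dominate a section only if $V$ grows exponentially as $f$ decreases by $\rho^2$. The bound $V\ge e^{-\Lambda}$ allows this at few levels.

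**Corollary 3.** *Assume (In) and $N\ge 8/f_0^2$. Suppose the target is uniform on a list of at most $2^b$ states, or is the random output of another network with $b$ trainable gates. Then (2) holds with*
$$\Lambda=C(M+b)\log\frac{e(M+b)}\gamma$$
*at all attained fidelities $f\ge f_0$ outside a set of measure $2\gamma$. In particular, if $\Lambda/\gamma\le2^N$ and $\epsilon^2\le2^{-12}\gamma/(K\Lambda)$, the proportion of local minima on these sections is at most $2^{-N}$.*

The case $b=0$ is a fixed target. The corollary also covers efficiently sampled designs and pseudorandom states.

For a direct comparison, let $M$ and $b$ be polynomial in $N$ and take $\epsilon=\gamma=2^{-N/4}$. With the Haar prior, (1) gives a local minimum with probability $1-2^{-\Omega(N)}$. With the efficient prior, the same network has one with probability $2^{-\Omega(N^2)}$, outside an exponentially small set of levels.

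The exceptional set depends on the prior. This is why the case $b=0$ is consistent with (1): there the target is drawn after the level has been fixed.

A single rotation gives a weaker bound that needs no assumption on the architecture or on the size of $f$.

**Proposition 4.** *Fix a target for which $F$ is not constant. Let $U_\mu$ be a rotation and let $\epsilon,\kappa\in(0,1]$. For every interval $J$,*
$$\int_J\Pr\big[\,|\partial_\mu\mathcal L|\le\epsilon,\ \partial_\mu^2\mathcal L\ge\kappa\ \big|\ F=f\big]\,df\ \le\ C\epsilon\sqrt{\lambda(\epsilon)}\,\Big(1+\frac{|J|}\kappa\Big),$$
*where the integrand is zero on empty sections.*

Appendix C proves this for arbitrary bounded observables, including local loss functions.

### 3.3 Depth of subspace designs

Fix a target. We call the section at $f$ a *subspace $k$-design with relative error $\varepsilon$* if it is nonempty and
$$(1-\varepsilon)\,\mathbb E_{\mathbb T_f(\phi)}\varrho^{\otimes k}\ \preceq\ \mathbb E[\varrho^{\otimes k}\mid F=f]\ \preceq\ (1+\varepsilon)\,\mathbb E_{\mathbb T_f(\phi)}\varrho^{\otimes k}.$$
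The notion is phrased for unitaries in [1]. We use its version for the output state, which is all that the loss sees.

**Theorem 5.** *Assume (Out) and fix any target. There is a projector $\Pi$ of rank at most $3$, with $\Pi|\phi\rangle=0$, such that the following holds. For $f_0\in(0,1/2]$ and $\zeta\in(0,1]$, the set of attained $f\in[f_0,2f_0]$ with*
$$\mathbb E\big[\|\Pi\psi\|^2\mid F=f\big]\le\zeta$$
*has measure at most $C\sqrt{f_0\zeta\,\lambda(f_0\zeta)}$.*

*Consequently, if $f_0\ge1/d$ and at least half of the sections in $[f_0,2f_0]$ are subspace 1-designs with relative error $1$, then $M\ge c\,2^Nf_0/N$.*

At constant fidelity, most sections thus put weight $\Omega(1/(M\log M))$ on three fixed directions, to which $\mathbb T_f$ gives weight $\mathcal O(2^{-N})$. Even in trace distance, the design error is at least inverse-polynomial at polynomial size. The error of an ordinary brickwork design, by contrast, decays exponentially with depth.

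**Theorem 6.** *For $k\ge1$ and $\varepsilon\in(0,1/2]$ there is a constant $C_{k,\varepsilon}$ with the following property. Let $1/d\le f_1\le1-\varepsilon$, and take a brickwork circuit of depth*
$$D\ \ge\ C_{k,\varepsilon}\,2^Nf_1\log(2/f_1).$$
*Then for every target and almost every $f\in[1/d,f_1]$, the section at $f$ is a subspace $k$-design with relative error $\varepsilon$.*

The proofs are in Appendices B.2 and B.3. For Theorem 6 we tilt the measure by a power of $F$, which makes the rare level typical. About $2^Nf$ moments then control averages over short intervals of levels, and one Haar-random qubit turns these averages into pointwise bounds.

Together the two theorems answer the depth question. Let $2^{-N}\le f\le1/4$, and fix $k$ and $\varepsilon$. The least brickwork depth $D^*$ at which half of the sections in $[f,2f]$ are subspace $k$-designs satisfies, for every target,
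$$c\,\frac{2^Nf}{N^2}\ \le\ D^*\ \le\ C_{k,\varepsilon}\,2^Nf\log\frac2f.\tag{3}$$
Polynomial depth therefore suffices exactly when the loss is within $\operatorname{poly}(N)2^{-N}$ of the critical value $1-2^{-N}$ of [1].

### 3.4 Implication on the learnability of QNNs

Exchanging the roles of output and target in Theorem 6 restores the no-go theorem for sufficiently deep targets.

**Corollary 7.** *Let the target be the output of a random brickwork circuit whose depth is as in Theorem 6 with $k=1$. For every learner with $M$ rotations, every fixed $\boldsymbol\theta^*$ and almost every $f\in[1/d,f_1]$,*
$$\Pr[\neg\operatorname{LocalMin}(\epsilon_1,\epsilon_2)\mid F=f]\le\frac Cd\Big(\frac M{\epsilon_1^2}+\frac{M^2}{\epsilon_2^2}\Big).$$

Consider a polynomial-size learner satisfying (In), at constant fidelity and at precision $\epsilon=NM2^{-N/2}$. The no-go theorem holds for brickwork targets of depth $C2^N$. By Corollary 3, it fails at most levels for targets of depth below $2^N/\operatorname{poly}(N)$.

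The failure is not caused by averaging over $\boldsymbol\theta$. Fix any $\boldsymbol\theta^*$ for a learner whose last gate is a single-qubit rotation, and let the target come from a brickwork circuit with $b$ gates. This prior is invariant under the rotation. Randomizing the last angle therefore leaves the joint law of $(F,\partial_M\mathcal L,\partial_M^2\mathcal L)$ unchanged. Now apply Proposition 4 to the learner followed by the inverse target circuit, which has $b+1$ random gates. At most levels, constant curvature is unlikely to occur together with a gradient much smaller than $(b\log b)^{-1/2}$.

These results do not provide a training algorithm. An optimizer does not sample sections at random, and it may still converge to one of many exact local minima [6]. They show that, for efficiently generated targets, a given loss value does not by itself force exponentially small gradients.

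## 4 A solvable example

We test the bounds on a network that can be solved exactly. Take $M=N$, $\mathbf U=\bigotimes_jR_y(\theta_j)$ and the target $|0\rangle^{\otimes N}$. With $\tau_j=\tan(\theta_j/2)$,
$$F=\prod_j(1+\tau_j^2)^{-1},\qquad\nabla\mathcal L=F\tau,\qquad H_{\mathcal L}=F\Big[\tfrac12\operatorname{diag}(1+\tau_j^2)-\tau\tau^T\Big].$$
Since $\|\tau\|^2\le1/F-1$, the Hessian is positive definite when $F\ge3/4$.

**Precision threshold.** Put $z_j=\operatorname{sgn}(\tau_j)\sqrt{\log(1+\tau_j^2)}$, so that $F=e^{-\|z\|^2}$. The $z_j$ are independent, with density proportional to $|z|/\sqrt{e^{z^2}-1}\in[e^{-z^2/2},1]$. The section at $f$ is therefore a sphere, with density at most $f^{-1/2}$ relative to the uniform law.

For every $f\in[3/4,1)$, it follows that $\max_j|z_j|\le C\sqrt{\log M/M}$ with probability $1-o(1)$. Almost all of the section then consists of local minima at precision $C\sqrt{\log M/M}$. So the threshold in Corollary 3 is optimal up to a factor $\log M$.

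**Residual weight.** Append an $R_z$ gate on qubit 1, so that (Out) holds. The projector constructed in Appendix B.2 is $|10\cdots0\rangle\langle10\cdots0|$. Its conditional mean weight is $f\,\mathbb E\tau_1^2\le(1-f)/N$. So the weight in Theorem 5 is also optimal up to a logarithm.

## 5 Conclusion and outlook

The exponentially small precision in the no-go theorem of [1] reflects the exponential amount of randomness in the Haar prior. When the learner and the target together use $S$ random gates or bits, the scale $2^{-N/2}$ is replaced at most loss values by a scale of at least $(S\log S)^{-1/2}$. Haar statistics at fidelity $f$ return at depth about $2^Nf$.

Three points remain open. The two sides of (3) differ by a polynomial in $N$. Our lower bounds concern most levels, and it would be useful to identify the exceptional ones for standard architectures. Finally, we do not know whether brickwork sections can reach small but constant *additive* design error at polynomial depth.

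# Appendix

## A Preliminaries

### A.1 Density of the fidelity

**Proof of Lemma 1.** Changing the trainable gates from $U_\mu$ to $U'_\mu$ changes $F$ by at most the trace distance between the outputs. Hence
$$|F-F'|\le\|\psi-\psi'\|\le\sum_\mu\|U_\mu-U'_\mu\|.\tag{S1}$$

(a) For $r\le1$, the gates within distance $r$ of a given gate have probability at least $(cr)^{15}$. Take $r=h/M$ around a maximizer or a minimizer, and apply (S1).

(b) The function $F$ is real analytic and nonconstant on a connected compact group. Its critical set is therefore null, and its law has a density.

Let $\boldsymbol\theta,\boldsymbol\theta'$ be independent random elements of this group. Write $\boldsymbol\theta^{-1}\boldsymbol\theta'=e^A$, where each gate component of $A$ has norm at most $2\pi$. Since $A$ is independent of $\boldsymbol\theta$, the point $\boldsymbol\theta e^{tA}$ is uniformly distributed for every $t\in[0,1]$.

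By (S1), $F$ is $2\pi M$-Lipschitz along this path. If $F(\boldsymbol\theta)\le a$ and $F(\boldsymbol\theta')\ge b>a$, the path spends time at least $(b-a)/(2\pi M)$ in $\{a\le F\le b\}$. Taking expectations gives
$$\Pr[a\le F\le b]\ge\frac{b-a}{2\pi M}\,\Pr[F\le a]\,\Pr[F\ge b].$$
Divide by $b-a$ and let $b\downarrow a$. ∎

### A.2 Two cited results

**Spectral gap** [5, Theorem 1.3(3)]. There is an absolute $c>0$ such that, for a brickwork circuit $\mathbf U$ of depth $D$ and every $t$,
$$\big\|\mathbb E(\mathbf U\otimes\bar{\mathbf U})^{\otimes t}-\mathbb E_{\rm Haar}(U\otimes\bar U)^{\otimes t}\big\|\le e^{-cD}.\tag{S2}$$

**Esseen's inequality** [15, §XVI.3]. Let $g,g_0$ be probability densities with mean zero, distribution functions $G,G_0$ and characteristic functions $\hat g,\hat g_0$. For every $T>0$,
$$\sup|G-G_0|\le\frac1\pi\int_{-T}^T\frac{|\hat g(u)-\hat g_0(u)|}{|u|}\,du+\frac{24\sup g_0}{\pi T}.\tag{S3}$$

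## B Detailed proofs

### B.1 Proofs of Theorem 2 and Corollary 3

Let $|\chi(x)\rangle=\bigotimes_jR_y(x_j)|0\rangle$. Once the target and the later gates are fixed, the fidelity is $G(x)=|\langle u|\chi(x)\rangle|^2$ for some unit vector $u$.

**Lemma S1.** *Let $N\ge8/f_0^2$ and $0<\rho\le f_0/48$. Suppose that $\delta:=16\epsilon\sqrt N/(f_0\rho)\le1$. Then for uniform $x$ and every $f\ge f_0$,*
$$\Pr\big[G\ge f,\ \max_j|\partial_jG|\le\epsilon\big]\le(2\delta)^{N/2}\,\Pr[G\ge f-\rho^2].$$

**Proof.** *Hessian.* For $S\subseteq\{1,\dots,N\}$, obtain $\chi_S$ from $\chi(x)$ by adding $\pi$ to the angles in $S$. These vectors form an orthonormal basis. Moreover,
$$\partial_j\chi=\tfrac12\chi_{\{j\}},\qquad\partial_j^2\chi=-\tfrac14\chi,\qquad\partial_j\partial_l\chi=\tfrac14\chi_{\{j,l\}}\quad(j\ne l).$$
Writing $a_S=\langle u|\chi_S\rangle$, we get $\nabla^2G=-\frac G2I+E$ with
$$E_{jl}=\tfrac12\operatorname{Re}(\bar a_{\{j\}}a_{\{l\}})+\tfrac12\mathbf 1_{j\ne l}\operatorname{Re}(\bar a_\emptyset a_{\{j,l\}}).$$
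With $\alpha_i=\sum_{|S|=i}|a_S|^2$, this gives $\|E\|_2\le\frac12(\alpha_1+\sqrt{2\alpha_0\alpha_2})\le\frac12$. In particular $\|\nabla^2G\|\le1$, and $E$ has at most $4/f_0^2\le N/2$ eigenvalues above $f_0/4$.

*Third derivatives.* Differentiating $\chi$ along a unit vector $v$ applies $-\frac i2\sum_jv_jY_j$. In the state $\chi$, the commuting observables $Y_j$ are independent unbiased signs. The second, fourth and sixth moments of $\sum_jv_jY_j$ are thus at most $1$, $3$ and $15$.

By Hölder's inequality, every derivative of $\chi$ of order 1, 2 or 3 along unit vectors has norm at most $1/2$. The product rule then shows that $\nabla^2G$ is 3-Lipschitz in operator norm.

*Volume in a ball.* Let $\mathcal S$ be the event on the left side of the lemma, viewed as a periodic subset of $\mathbb R^N$. Let $B$ be a ball of radius $\rho$ containing a point $x_0\in\mathcal S$. We have $\nabla^2G(x_0)\preceq-f_0/4$ on a subspace $\mathcal E$ of dimension $n\ge N/2$. Since $6\rho\le f_0/8$, we have $\nabla^2G\preceq-f_0/8$ on $\mathcal E$ throughout $B$.

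If $x,x'\in\mathcal S\cap B$ and $x-x'\in\mathcal E$, then
$$\frac{f_0}8\|x-x'\|^2\le|\langle\nabla G(x)-\nabla G(x'),x-x'\rangle|\le2\epsilon\sqrt N\,\|x-x'\|.$$
Each slice of $\mathcal S\cap B$ parallel to $\mathcal E$ therefore has diameter at most $\delta\rho$. A product of two balls of radius $\rho$ lies in a ball of radius $\sqrt2\rho$. Fubini's theorem now gives
$$\operatorname{vol}(\mathcal S\cap B)\le\delta^n2^{N/2}\operatorname{vol}B\le(2\delta)^{N/2}\operatorname{vol}B .$$

*Averaging.* Averaging over a uniformly random center $z$ of $B$ gives
$$\Pr[\mathcal S]\le(2\delta)^{N/2}\Pr[\operatorname{dist}(z,\mathcal S)\le\rho].$$
If $\operatorname{dist}(z,\mathcal S)\le\rho$, Taylor's theorem gives $G(z)\ge f-\epsilon\sqrt N\rho-\rho^2/2\ge f-\rho^2$. ∎

**Proof of Theorem 2.** Set $c_0=(f_0/48)^2$ and $\rho^2=c_0\gamma N/\Lambda$. Since $N\le M\le\Lambda$, we have $\rho\le f_0/48$. The parameter of Lemma S1 satisfies
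$$\delta^2=\frac{256}{f_0^2c_0}\cdot\frac{\epsilon^2\Lambda}\gamma .$$
If $\delta>1$, then (2) is trivial for $K\ge256/(f_0^2c_0)$. So assume $\delta\le1$ and put $q=(2\delta)^{N/2}$. Averaging Lemma S1 over the later gates and the target gives
$$\Pr[\operatorname{Flat}(\epsilon),\,F\ge f]\le q\,V(f-\rho^2)\qquad(f\ge f_0).\tag{S4}$$

The first layer averages to the maximally mixed state. For each fixed target we thus have $\mathbb EF=1/d$, and $\Pr[F\ge f_0]\le1/(df_0)\le1/2$. Targets with constant $F$ contribute nothing above $f_0$. Averaging Lemma 1(b) over the prior gives
$$w\ge V/(4\pi M)\quad\text{on }[f_0,1].\tag{S5}$$

Let $t_i=f_0+i\rho^2$, and let $m$ be the largest integer with $t_m\le f_1$. The numbers
$$r_i=\log\frac{V(t_{i-1})}{V(t_{i+1})},\qquad0\le i<m,$$
are nonnegative and sum to at most $2\Lambda$. Discard the cells $[t_i,t_{i+1}]$ with $r_i>N$, and also $[t_m,f_1]$. The discarded length is at most $2\Lambda\rho^2/N+\rho^2\le3c_0\gamma\le\gamma/2$.

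Write $P(f)=\Pr[\operatorname{Flat}(\epsilon)\mid F=f]$. On each remaining cell, (S4) and (S5) give
$$\int_{t_i}^{t_{i+1}}P\,df\le\frac{4\pi M}{V(t_{i+1})}\int_{t_i}^{t_{i+1}}Pw\,df\le4\pi Mq\,e^N .$$
There are at most $\rho^{-2}$ cells. By Markov's inequality, outside a further set of measure $\gamma/2$,
$$P(f)\le\frac{8\pi Mqe^N}{\gamma\rho^2}\le\frac{8\pi}{c_0}\Big(\frac\Lambda\gamma\Big)^2(4e^4\delta^2)^{N/4}.$$
This is (2) for a constant $K$ depending only on $f_0$. ∎

**Proof of Corollary 3.** Let $F_{\max}$ be the largest fidelity over all parameters and possible targets, and put $f_1=F_{\max}-\gamma$. We may assume $f_1>f_0$.

For a list of states, apply Lemma 1(a) to a maximizing target, which has probability at least $2^{-b}$. For a target $\mathbf U'|0\rangle^{\otimes N}$, apply it to the network $\mathbf U'^\dagger\mathbf U$, which has $M+b$ trainable gates, with the fixed target $|0\rangle^{\otimes N}$. In both cases $V(f_1)\ge e^{-\Lambda}$.

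Now apply Theorem 2 and add $[f_1,F_{\max}]$ to the exceptional set. Under the final hypotheses, the right side of (2) is at most $4^N8^{-N}$. ∎

### B.2 Proof of Theorem 5

Let $X,Y,Z$ act on the qubit in (Out). Let $\Pi$ project onto the span of the components of $X\phi,Y\phi,Z\phi$ orthogonal to $\phi$. We may assume that $F$ is nonconstant and $\zeta\le f_0/200$, since otherwise the measure bound is trivial.

If $\langle Z\rangle_\phi^2\le1/2$, let $\mu$ be the final $R_z$ gate. Otherwise $\langle X\rangle_\phi^2+\langle Y\rangle_\phi^2\le1/2$, and we let $\mu$ be the preceding $R_y$ gate. Then $\partial_\mu\psi=-\frac i2\tilde\Omega\psi$, where $\tilde\Omega$ is $Z$ in the first case and $R_zYR_z^\dagger$ in the second. In both cases
$$\tilde\Omega\phi=\omega\phi+\xi,\qquad\omega\in\mathbb R,\quad\omega^2\le\tfrac12,\quad\Pi\xi=\xi,\quad\|\xi\|\le1 .$$
Put $a=\langle\phi|\psi\rangle$ and $z=\langle\xi|\psi\rangle$, so that $|z|\le\|\Pi\psi\|$. From $\partial_\mu a=-\frac i2(\omega a+z)$ and $\partial_\mu^2a=-a/4$ we obtain
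$$\partial_\mu\mathcal L=-\operatorname{Im}(\bar az),\qquad\partial_\mu^2\mathcal L=\tfrac12\big(F-|\omega a+z|^2\big).$$

Suppose $f\in[f_0,2f_0]$ and $\mathbb E[\|\Pi\psi\|^2\mid F=f]\le\zeta$. With conditional probability at least $1/2$, we have $|z|^2\le2\zeta\le f/100$. On this event,
$$|\partial_\mu\mathcal L|\le2\sqrt{f_0\zeta},\qquad\partial_\mu^2\mathcal L\ge\frac f2\Big[1-\big(\tfrac1{\sqrt2}+\tfrac1{10}\big)^2\Big]\ge\frac{f_0}6 .$$
Proposition 4 with $\epsilon=2\sqrt{f_0\zeta}$ and $\kappa=f_0/6$ gives the measure bound.

For the consequence we may assume $d\ge8$ and $M\le d$. A subspace 1-design with relative error 1 satisfies the weight condition with $\zeta=6/(d-1)$. Hence $f_0/2\le C\sqrt{f_0\zeta\lambda(f_0\zeta)}$, which gives
$$c\,df_0\le\lambda(f_0\zeta)\le M\log(eMd^2)\le CMN.\qquad∎$$

### B.3 Proofs of Theorem 6 and Corollary 7

The main step is a statement about conditioning designs.

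**Lemma S2.** *For $k\ge1$ and $\varepsilon\in(0,1/2]$ there is $K\ge1$ with the following property. Let $1/d\le f_1\le1-\varepsilon$ and $t\ge Kdf_1$. Let $\psi$ be a $t$-design with relative error $e^{-t}$ whose law is invariant under $SU(2)$ on one qubit. Then for every $\phi$ and almost every $f\in[1/d,f_1]$, the section at $f$ is a subspace $k$-design with relative error $\varepsilon$.*

**Proof.** Constants in this proof may depend on $k$ and $\varepsilon$. Fix $A\succeq0$ and let $Q=\operatorname{tr}(A\varrho^{\otimes k})$, which we may assume is not identically zero. Put $X=d\cdot F$ and $s=d\cdot f\ge1$.

Let $m(x)$ be the density of the measure $\mathbb E[Q;X\in dx]$ on $x>0$, whose existence is shown in Step 1. Let $m_0$ be its Haar counterpart. We will prove, uniformly in $A$, that
$$|m(s)/m_0(s)-1|\le\varepsilon/3.\tag{S6}$$
The conditional mean of $Q$ is the ratio of $m(s)$ to its value for $A=I$. So (S6), applied to $I$ and to a countable dense set of operators $A$, proves the lemma.

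Expand $(\sqrt f\phi+\sqrt{1-f}\phi^\perp)^{\otimes k}$ and average over the phase of $\phi^\perp$. The cross terms vanish. Multiplying by the Haar density of $F$ gives
$$m_0(x)=\sum_{j=0}^kc_j\,x^j(1-x/d)^{d-2+k-j},\qquad c_j\ge0,\quad 0<x<d.\tag{S7}$$
On the window $W=[s-\varepsilon,s+\varepsilon]$ we have $x\ge1/2$ and $1-x/d\ge\varepsilon/2$. Hence
$$|(\log m_0)'|\le C\quad\text{on }W.\tag{S8}$$

*Step 1: one-sided regularity.* Write $\psi=u\psi_0$, where $u$ is an independent Haar element of $SU(2)\cong S^3\subset\mathbb R^4$. The map $u\mapsto\langle\phi|u\psi_0\rangle$ is real linear from $\mathbb R^4$ to $\mathbb C$, so its kernel contains a plane. Decompose
$$u=\sqrt v\,e+\sqrt{1-v}\,e',$$
with $e'$ a unit vector in this plane and $e$ a unit vector orthogonal to it. Then $v$ is uniform on $[0,1]$ and independent of $(\psi_0,e,e')$. Also $X=vR$, where $R=d|\langle\phi|e\psi_0\rangle|^2$.

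The function $Q$ is a homogeneous polynomial of degree $2k$ in $u$. Averaging over the sign of $e'$ turns it into a polynomial in $v$ of degree at most $k$, nonnegative on $[0,1]$. Therefore
$$m(x)=\mathbb E[\mathbf 1_{x<R}\,p(x)],$$
where $p$ is a random polynomial of degree at most $k$ that is nonnegative on $[0,R]$.

Let $x_1<x_2$ lie in $[s-\varepsilon/2,s+\varepsilon/2]$, with $x_2-x_1\le\varepsilon/2$. On an interval of length $\varepsilon/2$, equivalence of norms on polynomials gives $\sup|p'|\le C\int|p|$. Apply this on $[x_2-\varepsilon/2,x_2]$ to get
$$m(x_2)-m(x_1)\le\mathbb E\big[\mathbf 1_{x_2<R}\,(p(x_2)-p(x_1))\big]\le C(x_2-x_1)\int_Wm.\tag{S9}$$

*Step 2: tilting.* Let $n=\lceil s/(1-f)\rceil\le2s/\varepsilon$. Define even probability densities
$$g(y)=|y|^{2n+1}m(y^2)/Z,\qquad g_0(y)=|y|^{2n+1}m_0(y^2)/Z_0,$$
where $Z=\mathbb E[X^nQ]$ and $Z_0$ is its Haar value.

Let $Y$ have density $g_0$. By (S7), $Y^2/d$ is a mixture of $\operatorname{Beta}(n+j+1,\,d-1+k-j)$ variables. The moments of $Y^2$ are therefore at most those of a Gamma variable of shape $n+k+1$. This gives
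$$\mathbb Ee^{Y^2/2}\le2^{n+k+1},\qquad\mathbb EY^2\le Cs.\tag{S10}$$
We claim that
$$c/\sqrt s\le\sup g_0\le Cg_0(\sqrt s).\tag{S11}$$
The first inequality follows from (S10) and Chebyshev's inequality.

For the second, put $z=y^2/d$. Each term of $g_0$ is a nonnegative multiple of $z^\alpha(1-z)^\beta$, with $\alpha=n+j+\frac12$ and $\beta=d-2+k-j$. The logarithm of the ratio of its maximum to its value at $z=f$ is
$$(\alpha+\beta)\operatorname{KL}\Big(\frac\alpha{\alpha+\beta}\,\Big\|\,f\Big)\le\frac{(\alpha(1-f)-\beta f)^2}{(\alpha+\beta)f(1-f)}.$$
Here we bounded the binary relative entropy by the $\chi^2$ divergence. By the choice of $n$, the numerator is at most $(k+4)^2$ and the denominator is at least $(d-\frac12)f\ge\frac12$. This proves (S11).

*Step 3: short intervals.* Fix $L\ge1$, and put $T=L\sqrt s$, $\delta=e^{-t}$ and $r=t-n-k$. For $j\le r$, the quantity $X^{n+j}Q$ is the expectation value of a positive operator in at most $t$ copies of $\psi$. So $|Z/Z_0-1|\le\delta$, and the even moments of $g$ and $g_0$ up to order $2r$ agree within relative error $3\delta$.

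Expand the cosine with a remainder of order $2r$. For $|u|\le T$,
$$|\hat g(u)-\hat g_0(u)|\le3\delta\sum_{j=1}^{r-1}\frac{\mathbb E(uY)^{2j}}{(2j)!}+3\,\frac{\mathbb E(uY)^{2r}}{(2r)!}\le\frac{3u^2}{T^2}(\delta+4^{-r})\,\mathbb E\cosh(2TY).$$
By (S10), $\mathbb E\cosh(2TY)\le2^{n+k+1}e^{2L^2s}$. Since $t\ge Ks$, the right side above is at most $u^2/(T^2Ls)$ once $K$ is large in terms of $L,k,\varepsilon$. Then (S3) and (S11) give
$$\sup|G-G_0|\le\frac{Cg_0(\sqrt s)}{L\sqrt s}=\frac{Cs^nm_0(s)}{LZ_0}.$$
Substituting $x=y^2$, we find for every interval $J\subseteq W$ that
$$\Big|\int_J(x/s)^n\Big(\frac{Z_0}Zm-m_0\Big)dx\Big|\le\frac CL\,m_0(s).$$
The function $(s/x)^n$ is monotone and at most $e^4$ on $W$, so integration by parts removes the weight. Using $\delta\le1/L$ and (S8) to remove $Z_0/Z$, we obtain
$$\Big|\int_J(m-m_0)\Big|\le\frac CL\,m_0(s).\tag{S12}$$

*Step 4: a single level.* By (S8) and (S12), $\int_Wm\le Cm_0(s)$. For $0<h\le\varepsilon/2$, (S9) now gives
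$$\frac1h\int_s^{s+h}m-Ch\,m_0(s)\ \le\ m(s)\ \le\ \frac1h\int_{s-h}^sm+Ch\,m_0(s).$$
Using (S8) and (S12) again, $|m(s)/m_0(s)-1|\le C(h+1/(Lh))$. Choose $h$ small, then $L$ large, then $K$ large. This proves (S6). ∎

With $A=I$, (S6) also shows that the Porter–Thomas density is accurate in relative error for $1/d\le f\le f_1$.

**Proof of Theorem 6.** Take $t=\lceil Kdf_1\rceil$. The Haar value of $\mathbb E\varrho^{\otimes t}$ is the projector onto the symmetric subspace divided by $d_t=\binom{d+t-1}t$. The brickwork value is supported on the same subspace, and by (S2) it differs from the Haar value by at most $e^{-cD}$ in Frobenius norm. The relative error is thus at most $d_te^{-cD}$.

Since $\log d_t\le t\log(e(d+t)/t)\le t\log(2e/f_1)$, the assumed depth makes this error at most $e^{-t}$. The last gate touching qubit 1 is Haar-random, so the output law is invariant under $SU(2)$ on that qubit. Lemma S2 applies. ∎

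**Proof of Corollary 7.** Let $\psi^*=\psi(\boldsymbol\theta^*)$, and choose the phase of the target so that $\phi=\sqrt f\psi^*+\xi$ with $\xi\perp\psi^*$. Apply Theorem 6 with $\psi^*$ as the fixed state. For every fixed vector $v$ it gives
$$\mathbb E\big[|\langle\xi|v\rangle|^2\mid F=f\big]\le2\|v\|^2/(d-1).$$
The function $\langle\xi|\psi(\boldsymbol\theta)\rangle$ vanishes at $\boldsymbol\theta^*$. Its first and second partial derivatives there are bounded by 1 and have mean square at most $C/d$.

Hence each entry of the gradient and Hessian of $\mathcal L$ differs from that of $1-f|\langle\psi^*|\psi(\boldsymbol\theta)\rangle|^2$ by a term of mean square at most $C/d$. The latter function is minimized at $\boldsymbol\theta^*$, so its gradient is zero and its Hessian is positive semidefinite. Apply Markov's inequality to the squared norm of the gradient and to the squared Frobenius norm of the Hessian difference. ∎

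## C Generalization to the local loss function

Let $F=\langle\psi|O|\psi\rangle$ be nonconstant, with $0\preceq O\preceq I$, and let $\mathcal L=1-F$. Up to an affine rescaling, this covers every energy loss. Inequality (S1) still holds, and so does Lemma 1. We prove Proposition 4 in this generality.

**Proof of Proposition 4.** Write $P(f)$ for the integrand and $\lambda=\lambda(\epsilon)\ge1$. By subdividing $J$, it suffices to show that $\int_JP\le C\epsilon\sqrt\lambda$ when $|J|\le\kappa/2$. We may assume $\epsilon\sqrt\lambda\le\kappa/2$, since otherwise this is trivial. Then
$$\eta:=\epsilon^2/\kappa\le\kappa/(4\lambda).$$
At a cost of $2\epsilon$, we may also assume $J=[a,b]\subseteq[F_{\min}+\epsilon,F_{\max}-\epsilon]$. Lemma 1 then gives $w\ge w_0:=e^{-C\lambda}$ on $J$.

*Reduction to one measure.* With the other parameters fixed,
$$F=R-B\,[1-\cos(\theta_\mu-\alpha)]$$
for some $R$, $\alpha$ and $B\ge0$. On the event in the proposition, $B\cos(\theta_\mu-\alpha)\ge\kappa$ and $B|\sin(\theta_\mu-\alpha)|\le\epsilon$. Hence $B\ge\kappa$ and $R-F\le\eta$.

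Given the other parameters, $F$ has density $\pi^{-1}[(R-f)(2B-R+f)]^{-1/2}$ on $(R-2B,R)$. Define a measure $\nu$ on $(a,b+\eta]$ by
$$\nu(E)=\mathbb E\big[B^{-1/2};\ B\ge\kappa,\ R\in E\big].$$
Its mass $m$ is at most $\kappa^{-1/2}$. If $B\ge\kappa$, $f\in J$ and $f<R\le b+\eta$, then $B\le2B-R+f\le2B$. Therefore, on $J$,
$$w(f)\ge\frac1{\pi\sqrt2}\int_{R>f}\frac{d\nu(R)}{\sqrt{R-f}},\qquad P(f)w(f)\le\frac1\pi\int_{f<R\le f+\eta}\frac{d\nu(R)}{\sqrt{R-f}}.\tag{S13}$$

*Comparing the two integrals.* We may assume $m>0$. Let $r:(0,m)\to[a,b+\eta]$ be the nonincreasing function that pushes Lebesgue measure forward to $\nu$. Put $\Delta(u)=r(u/2)-r(u)$.

If $f\in J\cap[r(u)-\eta,r(u))$, keep only the quantiles in $[u/2,u]$ in the first integral of (S13). This gives $w(f)\ge cu/\sqrt{\Delta(u)+\eta}$. Divide the second inequality of (S13) by $w$ and integrate over $f$ first:
$$\int_JP\,df\le C\sqrt\eta\int_0^m\min\Big\{\frac1{w_0},\ \frac{\sqrt{\Delta(u)+\eta}}u\Big\}\,du.\tag{S14}$$

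Let $u_0=w_0\sqrt\kappa$. The range $u\le u_0$ contributes at most $C\sqrt{\eta\kappa}=C\epsilon$. If $m>u_0$, put $\ell=\log(m/u_0)$. Since $\kappa\ge\epsilon$, we have $\ell\le\log(1/(\kappa w_0))\le C\lambda$. The integral of $\Delta$ telescopes:
$$\int_{u_0}^m\Delta(u)\frac{du}u=\int_{u_0/2}^{u_0}r(u)\frac{du}u-\int_{m/2}^mr(u)\frac{du}u\le\kappa\log2 .$$
By Cauchy–Schwarz, the rest of (S14) is at most
$$C\sqrt\eta\,\sqrt{\ell(\kappa+\eta\ell)}\le C\sqrt{\eta\kappa\lambda}=C\epsilon\sqrt\lambda.\qquad∎$$
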